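# A quasi-polynomial approximation scheme for detecting critical nodes in planar and bounded-genus graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The critical node problem asks for at most $K$ nodes of an $N$-node graph whose deletion disconnects as many node pairs as possible. We prove that on planar graphs, and on graphs of any fixed genus, a $1-\varepsilon$ fraction of the optimum can be reached without exceeding the budget $K$, in time $N^{O(\log^2N)}$ for every fixed $\varepsilon>0$. With $(1+\varepsilon)K$ deletions, the same algorithm reaches the full optimum for budget $K$. For the same graphs and arbitrary nonnegative weights on the pairs, we construct a linear program of quasi-polynomial size that estimates the optimum within a factor $2/(1-\varepsilon)$ and can be rounded within the budget. The main step is a structural result: wherever the deleted nodes of a solution are concentrated, a fixed fraction of them can be saved at a small loss in the objective.

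**Keywords:** Critical Node Problem, Planar Graphs, Approximation Scheme, Graph Separators, Extended Formulation

## 1 Introduction

Let $G=(V,E)$ be an undirected graph with $N$ nodes, and let $K$ be a budget. For $S\subseteq V$, let $f(S)$ be the number of node pairs joined by a path in $G-S$. All other pairs, including those with a deleted node, are *disconnected*. The *critical node problem* (CNP) asks for a set $S$ with $|S|\le K$ that minimizes $f(S)$, or equivalently maximizes the number of disconnected pairs.

The optimum measures the damage that an attacker with limited means can do to a network. Many networks of interest, such as the highway system studied by Matisziw and Murray [19], are planar or close to planar.

Arulselvan et al. [2] prove that the CNP is NP-hard and give an integer programming model. Di Summa, Grosso and Locatelli [9], whose work is our starting point, treat the maximization form. They strengthen a path formulation with valid inequalities and with quadratic reformulations, but large gaps remain on many of their instances. This raises the question of when the gap can provably be closed without exponential effort.

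Polynomial algorithms are known for trees [8] and for bounded treewidth [1]. The latter gives time $2^{O(\sqrt N\log N)}$ on planar graphs. Knop, Melissinos and Vasilakis [15] give an approximation scheme whose running time is exponential in the treewidth. Dinh et al. [10] obtain guarantees on general graphs, with a polylogarithmic loss in the number of deletions.

Two results on planar edge cuts are closest to ours. Fox, Klein and Mozes [12] give a scheme for bisection that relaxes both the cost and the balance. Cohen-Addad, Gupta, Klein and Li [5] give a quasi-polynomial $(2+\varepsilon)$-approximation for sparsest cut. Both seek a cut with two sides, and both let its cost grow. The CNP deletes nodes, creates any number of components, and has a hard budget.

We prove the following for graphs of fixed Euler genus, which include planar graphs, and for fixed $\varepsilon>0$. All running times and sizes are $N^{O(\log^2N)}$.

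- With at most $K$ deletions, one can disconnect at least $1-\varepsilon$ times the optimal number of pairs (Theorem 6).
- With at most $(1+\varepsilon)K$ deletions, one can disconnect at least the optimal number for budget $K$ (Theorem 6).
- For arbitrary nonnegative pair weights, a linear program estimates the optimum within a factor $2/(1-\varepsilon)$. Its randomized rounding always respects the budget (Theorem 7).

To our knowledge, the first item is the first approximation scheme for the CNP on planar graphs.

The hard budget is the main difficulty. Decomposition methods simplify a solution by deleting extra nodes, and these must be paid for. Restoring a few arbitrary nodes does not work, since restoring one node of a long separator may reconnect the whole graph. We show that every solution has a sparse part, which can be handled exactly, and a remaining part, a fixed fraction of which can be restored at a small loss. The extra deletions are charged to the second part only.

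The idea of paying for errors with the excess of a solution comes from orienteering [4], and the distinction between sparse and dense parts comes from the traveling salesman problem [3]. Other borrowed tools are credited where they are used.

Section 2 fixes notation and collects facts about surfaces. Section 3 shows how to recover part of the budget, and Section 4 spends it on a recursive decomposition. Sections 5 and 6 give the approximation scheme and the linear program. Section 7 discusses the limits of the results.

## 2 Basic notions

We assume $N\ge2$. For a node set $A$, we write $N(A)$ for the set of nodes outside $A$ with a neighbor in $A$, and $N[A]=A\cup N(A)$. A node set is *connected* if it induces a connected subgraph.

Given pair weights $w_{ij}\ge0$, let $w(S)$ be the total weight of the pairs disconnected by $S$, and let $\mathrm{OPT}_w=\max\{w(S):|S|\le K\}$. The CNP is the case $w\equiv1$. The relaxations of [9] can be far from this value even on very simple planar graphs.

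**Example 1** *Let $G$ be a cycle with $N\ge5$ and let $K=1$, so that the optimum is $N-1$. In the notation of [9], put $x_i=1/N$, $X=\mathrm{diag}(x)$ and $y_{ij}=(\mathrm{dist}(i,j)+1)/N$. This point is feasible for the path, reformulation-linearization and semidefinite relaxations, and no clique or 4-cycle inequality applies. Its value is $\Omega(N^2)$.*

### 2.1 Labelings

A *labeling* is a map $\ell$ from $V$, or from a subset of $V$, to $\{0,1,\dots,N\}$ such that no edge joins two different nonzero labels. The nodes with label $0$ are regarded as deleted, and form the set $S(\ell)$.

A pair is *split* by $\ell$ unless its two nodes have the same nonzero label. Let $w(\ell)$ be the total weight of the split pairs. Then $w(S(\ell))\ge w(\ell)$, with equality when the components of $G-S(\ell)$ have distinct labels.

When $\ell$ is replaced by $\ell'$, we call a node $v$ *moved* if $\ell'(v)\notin\{0,\ell(v)\}$. A split pair remains split unless one of its nodes is moved.

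### 2.2 Graphs on a surface

From now on $G$ has Euler genus at most $g$, and constants in $O(\cdot)$ depend on $g$ only. Planar graphs are the case $g=0$. Put
$$t=2g+3,\qquad d=2g+6,\qquad \kappa=(g+1)t .$$

Euler genus does not increase when taking minors. We use two standard facts about a graph $H$ of Euler genus at most $g$.

**(F1)** $H$ has no $K_{3,t}$ minor, and its edges can be oriented with all out-degrees at most $d$.

**(F2)** Suppose $H$ is connected and has nonnegative node weights. In any rooted spanning tree of $H$ there are $t$ paths, each starting at the root, whose removal leaves no component with more than half of the total weight.

Fact (F1) follows from Euler's formula. For (F2) in the plane, see [17, 23]. The general case is the tree–cotree construction, as in the proof of the layered treewidth bound $2g+3$ in [11]. One triangulates $H$ and takes a spanning tree of the dual that avoids the given tree, leaving at most $g$ edges over. Each triangle receives the root paths of its corners and of the ends of the leftover edges. These sets form a tree decomposition, and one of its bags is a balanced separator.

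### 2.3 The host graph

We extend $G$ by *dummy* nodes and call the nodes of $V$ *real*. First we make the graph connected, by joining its components in a tree-like way with paths of length two through dummy nodes. Next we compute a cellular embedding of Euler genus at most $g$ [20]. Finally we put a dummy node in each face and join it to all nodes on the boundary of that face.

The resulting *host graph* $\hat G$ is connected, has $O(N)$ nodes and has Euler genus at most $g$. Its real nodes induce $G$. It also has the following property.

**(T)** The triangles span a subspace of codimension at most $g$ in the cycle space over $GF(2)$.

Indeed, before parallel edges are merged all faces are triangles, and the face boundaries span a subspace whose codimension is the Euler genus of the surface. Merging parallel edges, or contracting a connected set, maps the cycle space onto the new cycle space and maps each triangle to a triangle or to zero. Thus (T) holds for $\hat G$ and for all its contractions.

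The next proposition says that the boundary between two connected regions consists of few paths. Its parity argument follows Timár [24].

**Proposition 1** *Let $H$ be $\hat G$ or a contraction of $\hat G$. Let $B$ be a connected set in $H$, and let $D$ be a component of $H-N[B]$. Then $N(D)$ can be partitioned into at most $\kappa$ paths of $H$.*

*Proof.* Every node of $N(D)$ has a neighbor in $B$ and a neighbor in $D$. Let $X_0,\dots,X_r$ be the components of $H[N(D)]$. For $1\le i\le r$, let $\psi_i$ be the linear form on the cycle space that counts, modulo 2, the edges between $D$ and $X_i$.

A triangle containing such an edge has its third node in $D\cup X_i$, so it contains exactly two such edges. Hence $\psi_i$ vanishes on triangles. Now take a cycle that goes from $B$ to $D$ through one node of $X_i$ and returns through one node of $X_0$. On this cycle $\psi_i=1$ and all the other forms vanish. The forms are therefore independent, and (T) gives $r\le g$.

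Take a spanning tree of $X_i$. If it had $t$ leaves, each of them would be adjacent to $B$, to $D$ and to the set of inner nodes of the tree. This would be a $K_{3,t}$ minor. So the tree has fewer than $t$ leaves, and it can be partitioned into at most $t$ paths. □

For a node $s$ of $\hat G$ and an integer $r\ge1$, the *ball* $B(s,r)$ consists of the nodes that can be reached from $s$ by a path of $\hat G$ with at most $r$ real nodes, ends included. A set $R\subseteq V$ is *$M$-sparse* if
$$|R\cap B(s,r)|\le Mr\qquad\text{for all } s \text{ and all } r\ge1 .$$

## 3 Recovering part of the budget

Fix $\varepsilon\in(0,1)$ and put
$$h=\left\lceil\frac{8(d+1)}{\varepsilon}\right\rceil,\qquad \gamma=\frac1{16h^{d+2}},\qquad L=\frac{h^2}{\gamma},\qquad M=4(\kappa h^2L+dh). \tag{1}$$

**Proposition 2** *Let $\ell$ be a labeling of $V$ and let $\mu:V\to\mathbb R_{\ge0}$. There exist a labeling $\ell'$ of $V$ and an $M$-sparse set $R$ such that*
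$$|S(\ell')|+\gamma\,|S(\ell')\setminus R|\le|S(\ell)|, \tag{2}$$
*and the moved nodes have total $\mu$-weight at most $\varepsilon\mu(V)/2$.*

The proof occupies the rest of this section. Write $S=S(\ell)$. A node set is *heavy* if its weight exceeds $\mu(V)/h$, and *light* otherwise. There are at most $h$ pairwise disjoint heavy sets.

### 3.1 The dense part of a solution

Start with $R=S$. While some ball $B(s,r)$ contains more than $Mr$ nodes of $R$, remove exactly $Mr$ of these nodes from $R$. At the end $R$ is $M$-sparse, and $Q=S\setminus R$ is a disjoint union of sets
$$Q_i\subseteq B(s_i,r_i),\qquad |Q_i|=Mr_i .$$
If $Q$ is empty, we take $\ell'=\ell$. Assume from now on that it is not.

### 3.2 Breaking long interfaces

A node between two heavy components cannot be restored cheaply. We therefore begin by deleting a few more nodes, so that most of $Q$ is no longer in this position. Similar paths to the center of a ball are used in the patching procedure of [5].

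Let $A,B$ be distinct heavy components of $G-S$. In $\hat G$, the set $N(A)$ consists of dummy nodes and nodes of $S$. Hence $B$ lies in a component $D$ of $\hat G-N[A]$. The set $N(D)$ is contained in $N(A)$ and contains all common neighbors of $A$ and $B$. Partition it into at most $\kappa$ paths by Proposition 1.

Fix $i$. Along each of these paths, mark the first node of $Q_i$ and every $(Lr_i)$-th node of $Q_i$ after it. A *stretch* is a subpath that starts at a mark and ends just before the next mark, or at the end of the path. The stretches are disjoint and cover $Q_i\cap N(D)$. Each contains at most $Lr_i$ nodes of $Q_i$. The number of marks is at most $\kappa+M/L\le2M/L$.

Join $s_i$ to each mark by a path of $\hat G$ with at most $r_i$ real nodes, which we call a *spoke*. Let $W$ be the set of real nodes on the spokes, over all $i$ and all pairs $A,B$. Then
$$|W|\le\sum_i h^2\,\frac{2M}{L}\,r_i=2\gamma|Q| . \tag{3}$$

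Put $Z=S\cup W$. Each component of $G-Z$ carries a single label under $\ell$.

**Claim.** *At most $h^2tLr_i$ nodes of $Q_i\setminus W$ are adjacent to two heavy components of $G-Z$ with different labels.*

*Proof.* Let $A',B'$ be two such components. They lie in distinct heavy components $A,B$ of $G-S$, so their common neighbors in $Q_i$ lie on the stretches defined for $A,B$ and $i$.

Suppose that $t$ different stretches contain common neighbors $u_1,\dots,u_t\in Q_i\setminus W$. No $u_j$ is a mark, because marks belong to $W$. For each $j$, take the part of its stretch that precedes $u_j$, together with the spoke to the mark of that stretch. Let $T$ be the union of these paths.

The set $T$ is connected through $s_i$. It contains no $u_j$ and is adjacent to every $u_j$. It consists of dummy nodes and nodes of $Z$, so it is disjoint from $A'$ and $B'$. Thus $A',B',T$ and $u_1,\dots,u_t$ form a $K_{3,t}$ minor of $\hat G$, contradicting (F1).

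Hence $A'$ and $B'$ have at most $tLr_i$ common neighbors in $Q_i\setminus W$. There are at most $h^2$ choices of $A',B'$. □

### 3.3 Restoring nodes

Form the bipartite graph in which a node of $Z$ is joined to each light component of $G-Z$ adjacent to it. This graph is a minor of $G$, so we can orient it with out-degrees at most $d$. For $u\in Z$ define
$$\mathrm{load}(u)=\mu(u)+\sum_{C\to u}\mu(C).$$
The loads add up to at most $d\mu(V)$.

Call $u\in Z$ *free* if $\mathrm{load}(u)\le\mu(V)/h$ and all heavy components of $G-Z$ adjacent to $u$ have the same label. At most $dh$ nodes fail the first condition. By the Claim, (1) and (3), the number of nodes of $Q$ that are not free is at most
$$dh+|W|+h^2tL\sum_ir_i\le|Q|/2 .$$
So there are at least $|Q|/2$ free nodes.

Choose a label $a$ uniformly among the labels of the heavy components of $G-Z$, with $a=1$ if there are none. Independently, *select* each node of $Z$ and each light component with probability $1/h$. A free node $u$ is *restored* if $u$ and all its out-neighbors are selected, and every heavy component adjacent to $u$ has label $a$. Each free node is restored with probability at least $h^{-(d+2)}=16\gamma$.

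Define $\ell'$ as follows. The restored nodes, and all light components adjacent to them, receive label $a$. The other nodes of $Z$ receive label $0$. All remaining nodes keep their labels. This is a labeling, because it is constant on each component of $G-Z$ and every neighbor of a restored node has label $0$ or $a$.

A light component adjacent to a restored node $u$ is either counted in $\mathrm{load}(u)$ or selected. The weight of the moved nodes is therefore at most
$$Y=\sum_{u\text{ selected}}\mathrm{load}(u)+\sum_{C\text{ selected}}\mu(C),$$
and $\mathbb E[Y]\le(d+1)\mu(V)/h$.

Condition on the event that a given free node is restored. This forces at most $d+1$ selections, each contributing at most $\mu(V)/h$ to $Y$, and it does not affect the other selections. The conditional expectation of $Y$ is thus at most $2(d+1)\mu(V)/h\le\varepsilon\mu(V)/4$. By Markov's inequality, the event $\mathcal E=\{Y\le\varepsilon\mu(V)/2\}$ has conditional probability at least $1/2$. Summing over the free nodes gives
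$$\mathbb E\big[\mathbf 1_{\mathcal E}\cdot\#\{\text{restored nodes}\}\big]\ge\frac{|Q|}2\cdot16\gamma\cdot\frac12=4\gamma|Q| .$$

Fix an outcome in $\mathcal E$ with at least $4\gamma|Q|$ restored nodes. By (3),
$$|S(\ell')|\le|S|-2\gamma|Q|,\qquad |S(\ell')\setminus R|\le|Q|+|W|\le2|Q| .$$
These two inequalities give (2), and Proposition 2 is proved. □

## 4 Branching on separators

We now decompose the host graph by separators on which a good labeling has a short description. As in [18], we guess the few deleted nodes on a suitable distance layer. As in [6], we cover separating paths by sets of smaller radius.

### 4.1 Branches

A *piece* is a nonempty connected node set $U$ of $\hat G$. Let $H$ be obtained from $\hat G$ by contracting each component of $\hat G-U$ to a single node, called a *hub*. In this subsection neighborhoods are taken in $H$. A node set of $H$ is *large* if it contains more than half of the nodes of $U$.

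Define the ball $B_U(s,r)$ like $B(s,r)$, but using only paths inside $U$. It is connected and contained in $B(s,r)$. Every node of $U\cap N(B_U(s,r))$ is real and belongs to $B_U(s,r+1)$.

If $B=B_U(s,r)$ and $D$ is a component of $H-N[B]$, we call $U\cap N(D)$ the *rim* of $D$. For each $s\in U$, fix a shortest-path tree of $\hat G[U]$ rooted at $s$, where length is the number of real nodes. A path of such a tree that starts at its root is a *tree path*.

A *$k$-branch* of $U$ is a set $X\subseteq U$, together with a labeling of its real nodes, such that:

- **(B1)** $X$ is a union of at most $21t$ rims, $t$ tree paths and $t$ single nodes;
- **(B2)** no component of $\hat G[U\setminus X]$ is large;
- **(B3)** the nodes with label $0$ are at most $k$ nodes, possibly together with all the real nodes of the tree paths in (B1);
- **(B4)** the other real nodes of $X$ induce at most $k$ components in $G$.

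There are polynomially many rims and tree paths, and a labeling is constant on each component in (B4). Hence all $k$-branches of $U$ can be listed in time $N^{O(k)}$.

The components of $\hat G[U\setminus X]$ are the *children* of the branch. If $U$ has $b$ hubs, then every child has at most $b+23t\kappa$ hubs. Indeed, by Proposition 1 the set consisting of $X$ and the old hubs is a union of at most $b+21t\kappa+2t$ connected sets, and every other child is adjacent to $X$.

**Proposition 3** *Let $\ell$ be a labeling of $V$, let $R$ be $M$-sparse, and let $\theta>0$. Let $U$ be a piece with $b$ hubs, put $\varphi=|U\cap(S(\ell)\setminus R)|$, and let*
$$k\ge21t\,(\kappa+b+2M+10/\theta)+2t .$$
*There exist $X\subseteq U$ and a set $W$ of at most $4t\theta\varphi$ real nodes of $X$ with the following property. The set $X$, labeled by $0$ on $W$ and by $\ell$ on its other real nodes, is a $k$-branch of $U$.*

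*Proof.* Put $k_0=2M+10/\theta$. Call a ball $B$ of $U$ *clean* if $U\cap N(B)$ contains at most $k_0$ nodes of $S(\ell)$. We first observe the following.

(∗) For every $s\in U$ and every integer $\rho\ge\max\{1,\theta\varphi/10\}$, some ball $B_U(s,r)$ with $\rho\le r<2\rho$ is clean.

Indeed, the $\rho$ sets $U\cap N(B_U(s,r))$ are disjoint and lie in $U\cap B(s,2\rho)$. Together they contain at most $2M\rho+\varphi\le k_0\rho$ nodes of $S(\ell)$.

Call a ball $B$ *central* if no component of $H-N[B]$ is large. The whole piece $U$ is a central ball, and increasing the radius preserves centrality. Let $r^*\ge1$ be the least radius of a central ball, and let $s$ be its center. Put $\rho=\max\{r^*,\lceil\theta\varphi\rceil\}$. By (∗), there is a clean central ball $B=B_U(s,r)$ with $\rho\le r<2\rho$.

Contract each component $D$ of $H-N[B]$ to a node of weight $|D\cap U|$. Give weight $1$ to the remaining nodes of $U$, and weight $0$ to the remaining hubs. Take the shortest-path tree on $B$, attach each node of $N(B)$ to a neighbor in $B$, and attach each contracted component to a neighbor in $N(B)$. Apply (F2) to this spanning tree.

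The $j$-th path given by (F2) consists of a tree path $P_j\subseteq B$ with at most $r$ real nodes, at most one node $z_j\in N(B)$, and at most one contracted component $D_j$. Every large connected set of $H$ meets some $P_j$, $z_j$ or $D_j$.

Let $X_0$ consist of the rims of the $D_j$ and of those $z_j$ that lie in $U$. A connected subset of $U\setminus X_0$ that meets $D_j$ is contained in $D_j$, so it is not large. Therefore
$$\text{every large connected subset of } U\setminus X_0 \text{ meets some } P_j. \tag{4}$$

*Case 1: $r^*\le\theta\varphi$.* Let $X=X_0\cup\bigcup_jP_j$, and let $W$ be the set of real nodes of the $P_j$. Since $\theta\varphi\ge1$, we have $r<2\lceil\theta\varphi\rceil\le4\theta\varphi$. Thus $|W|\le4t\theta\varphi$.

*Case 2: $r^*=1>\theta\varphi$.* Here $r=1$, so each $P_j$ has at most one real node. Let $X=X_0\cup\bigcup_jP_j$ and $W=\emptyset$.

*Case 3: $r^*\ge2$ and $r^*>\theta\varphi$.* Put $\sigma=\lceil r^*/10\rceil$, so that $2\sigma\le r^*$ and $r<2r^*\le20\sigma$. Divide each $P_j$ into at most 20 subpaths with at most $\sigma$ real nodes each. By (∗), each subpath lies in a clean ball $B'$ of radius less than $2\sigma$, centered at its first node.

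By the minimality of $r^*$, the ball $B'$ is not central, so $H-N[B']$ has a large component $D'$. Let $X$ consist of $X_0$ and the rims of all these components $D'$, and let $W=\emptyset$. A large connected subset of $U\setminus X$ would meet every $D'$, because two large sets intersect. It would then be contained in every $D'$, and so it would miss every $P_j$, contrary to (4).

In all three cases (B1) and (B2) hold. All rims come from clean balls, so $X\setminus W$ contains at most $21tk_0+2t$ nodes of $S(\ell)$. This gives (B3).

For (B4), apply Proposition 1 to each set $N(D)$ whose rim is used. Removing the hubs and the nodes of $S(\ell)$ from its $\kappa$ paths leaves at most $\kappa+b+k_0$ paths. These consist of real nodes, so they are paths of $G$. They do not meet $W$, since in Case 1 the rims lie in $N(B)$ while $W\subseteq B$. Outside the rims and $W$, the set $X$ has at most $2t$ real nodes. This gives (B4). □

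### 4.2 Structured labelings

Let $\Delta=\lfloor\log_2|V(\hat G)|\rfloor+1$ and $\theta=\gamma/(4t\Delta)$. Let $k$ be the least integer allowed by Proposition 3 for $b=23t\kappa\Delta$. By (1),
$$k=O(\varepsilon^{-c}\log N),\qquad c=2g+12 .$$

A *subproblem* is a pair $(U,\lambda)$, where $U$ is a piece and $\lambda$ records the labels fixed so far. The initial subproblem is $(V(\hat G),\emptyset)$. The *options* of $(U,\lambda)$ are the $k$-branches $(X,\lambda')$ of $U$ for which $\lambda\cup\lambda'$ is a labeling. Such an option creates a subproblem $(U',\lambda\cup\lambda')$ for each of its children $U'$. By (B2) the recursion has at most $\Delta$ levels, so the whole branching tree has size $N^{O(k\Delta)}$.

A *realization* of a subproblem consists of one of its options and of a realization of each subproblem that this option creates. A realization of the initial subproblem assigns exactly one label to each real node.

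This assignment is a labeling. To see this, take an edge of $G$ and the last piece of the realization that contains both its ends. One end is labeled by the option chosen at that piece. The other is labeled there or below, and is checked against the first. We call the labelings obtained in this way *structured*.

**Theorem 4** *Let $\ell$ be a labeling of $V$ and let $\mu:V\to\mathbb R_{\ge0}$.*

*(a) There is a structured labeling with at most $|S(\ell)|$ zeros in which the moved nodes have $\mu$-weight at most $\varepsilon\mu(V)/2$.*

*(b) There is a structured labeling with at most $(1+\varepsilon)|S(\ell)|$ zeros in which no node is moved.*

*Proof.* For (a), take $\ell'$ and $R$ from Proposition 2. Apply Proposition 3, with $\ell'$ and $R$, to the initial piece and then recursively to all children. Every piece has at most $23t\kappa\Delta$ hubs, so our value of $k$ suffices. The result is a structured labeling, obtained from $\ell'$ by changing the labels on the sets $W$ to $0$. This moves no further nodes.

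The pieces on one level are disjoint, so their values of $\varphi$ add up to at most $|S(\ell')\setminus R|$. The number of new zeros is therefore at most
$$4t\theta\Delta\,|S(\ell')\setminus R|=\gamma\,|S(\ell')\setminus R| .$$
By (2), the total number of zeros is at most $|S(\ell)|$.

For (b), use the same argument with $\ell'=\ell$ and $R=\emptyset$, and note that $\gamma\le\varepsilon$. □

**Corollary 5** *For all pair weights $w\ge0$, some structured labeling has at most $K$ zeros and splits pairs of total weight at least $(1-\varepsilon)\mathrm{OPT}_w$.*

*Proof.* Take $\ell$ with at most $K$ zeros and $w(\ell)=\mathrm{OPT}_w$. Let $\mu(v)$ be the total weight of the split pairs that contain $v$, so that $\mu(V)=2\,\mathrm{OPT}_w$. Apply Theorem 4(a). Every pair that ceases to be split contains a moved node, so the loss is at most $\varepsilon\,\mathrm{OPT}_w$. □

## 5 The approximation scheme

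**Theorem 6** *Fix $g$ and let $c=2g+12$. Given a graph of Euler genus at most $g$, a budget $K$ and $\varepsilon\in(0,1)$, each of the following can be found deterministically in time $N^{O(\varepsilon^{-c}\log^2N)}$:*

*(a) at most $K$ nodes that disconnect at least $1-\varepsilon$ times the maximum number of pairs that $K$ nodes can disconnect;*

*(b) a set $S$ with $|S|\le(1+\varepsilon)K$ and $f(S)\le\min\{f(S'):|S'|\le K\}$;*

*(c) at most $K$ nodes whose deletion leaves a largest component of size at most $m^*+\varepsilon N$, where $m^*$ is the least size achievable with $K$ deletions.*

*Proof.* Consider a realization of a subproblem $(U,\lambda)$ that starts with the option $(X,\lambda')$. Let $n_a$ be the number of nodes of $U$ that receive label $a$. Call a nonzero label *old* if $\lambda$ uses it, and *new* if $\lambda'$ uses it but $\lambda$ does not. Define recursively
$$\pi=\sum_{a\text{ new}}\binom{n_a}2+\sum_{U'\text{ child}}\pi(U') . \tag{5}$$

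The *signature* of the realization consists of $n_0$, $\pi$ and the numbers $n_a$ for the old labels. There are at most $k\Delta$ old labels, and hence $N^{O(k\Delta)}$ possible signatures.

The signature is determined by the option and by the sum of the signatures of its children. We can therefore compute all attainable signatures from the bottom up, adding the children one at a time and keeping one witness for each partial sum. This takes time $N^{O(k\Delta)}$.

For a realization of the initial subproblem, with labeling $\ell$, we claim that
$$f(S(\ell))\le\pi\le\#\{\text{pairs not split by }\ell\}. \tag{6}$$

A pair counted in (5) has a common nonzero label. The pieces containing both its nodes form a chain, and the label is new at most once along this chain. This proves the second inequality.

For the first inequality, let $C$ be a component of $G-S(\ell)$, with label $a$. At the last piece that contains $C$, the chosen set $X$ meets $C$. So $a$ is new at that piece or at an earlier one, and all pairs of $C$ are counted there.

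For (a), choose a signature of minimum $\pi$ subject to $n_0\le K$, and combine (6) with Corollary 5. For (b), allow $n_0\le(1+\varepsilon)K$ and apply Theorem 4(b) to the component labeling of an optimal solution.

For (c), replace (5) by the maximum of the numbers $n_a$ for new $a$ and of the values $\pi(U')$. The same argument shows that $\pi$ lies between the size of the largest component and the size of the largest nonzero label class. Theorem 4(a) with $\mu\equiv1$ gives a structured labeling with at most $K$ zeros whose nonzero classes have at most $m^*+\varepsilon N$ nodes. □

## 6 A linear program for arbitrary weights

With arbitrary pair weights, the objective is no longer determined by the sizes of the components. We use instead one round of the reformulation-linearization technique [22], applied to variables that describe the branching tree. The rounding method is that of Gupta, Talwar and Witmer [14], which was adapted to trees of alternative decompositions in [5].

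### 6.1 The formulation

We first build the budget into the tree. A *choice node* is a nonempty list of subproblems together with an integer budget.

- If the list has one member, the options of the choice node are those options of the subproblem whose zeros fit in the budget. The subproblems that such an option creates, if any, form one child choice node, which receives the remaining budget.
- If the list has several members, the options are the ways of dividing the budget between its two halves. Each half forms a child choice node.

At the top we place an artificial option $o_0$, whose only child is the initial subproblem with budget $K$. The tree has size $N^{O(k\Delta+\Delta\log N)}$. Its realizations give exactly the structured labelings with at most $K$ zeros.

For a choice node $p$, let $O(p)$ be its set of options and let $\mathrm{par}(p)$ be its parent option. Let $O_i$ be the set of options that assign a label to the node $i\in V$. We introduce a variable $z(o,o')=z(o',o)\ge0$ for every two options, and we write $z(o)=z(o_0,o)$. The linear program is
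$$
\begin{aligned}
\text{maximize}\quad&\sum_{i<j}w_{ij}y_{ij}&&&&(7)\\
\text{subject to}\quad&z(o_0)=1,\quad z(o,o)=z(o)&&\text{for all }o&&(8)\\
&\sum_{o\in O(p)}z(o,o')=z(\mathrm{par}(p),o')&&\text{for all }p,\ o'&&(9)\\
&y_{ij}=\sum z(o,o')&&i<j,&&(10)
\end{aligned}
$$
where the sum in (10) runs over the $o\in O_i$ and $o'\in O_j$ whose labels split the pair $\{i,j\}$. The constraints do not depend on $w$.

### 6.2 Strength of the formulation

**Theorem 7** *Fix $g$, let $c=2g+12$, and let $G$ have Euler genus at most $g$. The program (7)–(10) can be constructed in time $N^{O(\varepsilon^{-c}\log^2N)}$. For all $w\ge0$, its value $\mathrm{LP}_w$ satisfies*
$$(1-\varepsilon)\,\mathrm{OPT}_w\le\mathrm{LP}_w\le2\,\mathrm{OPT}_w .$$
*Moreover, every feasible solution can be rounded, within the same time bound, to a random set of at most $K$ nodes that disconnects each pair $\{i,j\}$ with probability at least $y_{ij}/2$.*

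*Proof.* Given a realization, set $z(o,o')=1$ if it uses both $o$ and $o'$, and $z(o,o')=0$ otherwise. This is feasible, so Corollary 5 gives the lower bound. The upper bound follows from the rounding statement, which we now prove.

Start from $o_0$. At every choice node $p$ that is reached, choose $o\in O(p)$ with probability $z(o)/z(\mathrm{par}(p))$, independently of the other choices. By (9), this produces a realization that uses each option $o$ with probability $z(o)$. Its labeling always has at most $K$ zeros.

Fix a pair $\{i,j\}$. Let $O_{ij}$ be the set of options that are reached with both $i$ and $j$ in the pieces of their choice node, and that do not pass both to the same child. Every realization uses exactly one member of $O_{ij}$. Every option in $O_i\cup O_j$ lies at or below exactly one member of $O_{ij}$.

Summing (9) down the tree gives, for every $o'$ and every $e\in O_{ij}$,
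$$\sum_{e'\in O_{ij}}z(e',o')=z(o'),\qquad\sum_{o\in O_i\text{ at or below }e}z(o,o')=z(e,o'), \tag{11}$$
and likewise with $O_j$ in place of $O_i$. The first identity with $o'=e$, together with (8), shows that $z(e,e')=0$ for distinct $e,e'\in O_{ij}$. By (9) and symmetry, the variable also vanishes for any two options at or below distinct members of $O_{ij}$.

Fix $e\in O_{ij}$ with $z(e)>0$. Consider the numbers $z(o,o')/z(e)$, for $o\in O_i$ and $o'\in O_j$ at or below $e$. By (11) and the previous paragraph, they form a probability distribution with marginals $z(o)/z(e)$ and $z(o')/z(e)$.

Under this distribution, let $p_a$ and $p'_a$ be the probabilities that $i$ and $j$ receive label $a$, and let $y^e$ be the probability that the pair is split. Then $y_{ij}=\sum_ez(e)y^e$. Put $m=\max_{a\ne0}(p_a+p'_a)/2$. If the pair is split, at least one of its nodes misses the maximizing label. Hence $y^e\le2(1-m)$.

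In the rounding, conditional on $e$, the labels of $i$ and $j$ have the same marginals and are independent. The pair is therefore split with conditional probability
$$1-\sum_{a\ne0}p_ap'_a\ \ge\ 1-\sum_{a\ne0}\Big(\frac{p_a+p'_a}2\Big)^2\ \ge\ 1-m\ \ge\ \frac{y^e}2 .$$
Summing over $e$ completes the proof. □

Thus $\mathrm{LP}_w/(1-\varepsilon)$ is an upper bound on the optimum, and exceeds it by a factor of at most $2/(1-\varepsilon)$. By comparison, the factor in Example 1 is $\Omega(N)$.

## 7 Limits of the results

The following simple reductions explain the restrictions in Theorems 6 and 7.

**Proposition 8** *Each of the following tasks is NP-hard when at most $K$ deletions are allowed:*

*(a) on planar graphs, approximating the minimum of $f(S)$ within any factor;*

*(b) on general graphs, approximating the maximum number of disconnected pairs within any constant ratio greater than $2/3$;*

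*(c) on planar graphs with pair weights in $\{0,1\}$, approximating $\mathrm{OPT}_w$ within some constant ratio less than $1$.*

*Proof.* See Appendix A. □

Assume that NP has no quasi-polynomial algorithms. Then the extra budget in Theorem 6(b) is necessary, and Theorem 6(a) extends neither to all graphs nor to arbitrary pair weights.

We have not obtained a polynomial running time. The constants in (1) are also far too large for computation, and we report no experiments. Proposition 2 involves no logarithmic factor, so the exponent $\log^2N$ comes entirely from the recursion in Section 4. Le [16] recently removed logarithmic factors from related decompositions of planar metrics, and his methods may be relevant here. We also leave open whether Theorem 6 holds for every proper minor-closed class.

## Appendix

## A Proof of Proposition 8

(a) We have $f(S)=0$ exactly when $S$ is a vertex cover, and vertex cover is NP-hard on planar graphs [13].

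(b) It is NP-hard to decide whether three terminals of a graph $J$ can be pairwise separated by deleting at most $K\le|E(J)|$ edges [7]. Replace each terminal by a clique of size $\Lambda>K$, and every other node of $J$ by a clique of size $K+1$. Replace each edge of $J$ by one node joined to all nodes of the two corresponding cliques. Let $n'\ge K$ be the number of nodes outside the terminal cliques.

If the terminals can be separated, deleting the corresponding edge nodes disconnects at least $3\Lambda^2$ pairs. Otherwise, since every clique survives any $K$ deletions, the surviving parts of two terminal cliques always lie in one component. Then at most $2\Lambda^2+(K+n')(3\Lambda+n')$ pairs are disconnected. Taking $\Lambda$ to be a large constant multiple of $n'$ brings the ratio of the two bounds arbitrarily close to $2/3$.

(c) Covering as many edges of a graph $J$ as possible with $K$ nodes is NP-hard to approximate within some constant ratio less than $1$ [21]. Take a grid with $K+1$ rows and one column for each node of $J$. For each edge $uv$ of $J$, give weight $1$ to the pair formed by the top nodes of columns $u$ and $v$. Give weight $0$ to all other pairs.

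Deleting the top nodes of $K$ columns disconnects the pairs of all edges covered by the corresponding nodes of $J$. Conversely, any $K$ deletions leave some row intact, so all untouched columns remain in one component. Hence $\mathrm{OPT}_w$ equals the maximum number of covered edges, and any deletion set yields at most $K$ nodes of $J$ that cover at least as many edges as the weight it disconnects. □
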